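# One Gradient in Finite Dimension: Near-Minimax Gradient-Variation Dynamic Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study dynamic regret for smooth online convex optimization in $\mathbb R^d$ with one gradient per round. Let $P$ and $V$ be one plus the comparator path length and one plus the gradient variation. The best known guarantee has order $\sqrt{VP}+P$, and Zhao, Zhang, Zhang and Zhou conjectured that it is optimal for this feedback. We give a randomized algorithm whose expected regret is $\widetilde O(V^{2/7}P^{5/7}+d^{3/2}\sqrt{VP})$. It knows neither $V$ nor $P$, and it retains the earlier gradient-variation and small-loss bounds up to logarithmic factors. The exponent $2/7$ is optimal already on the real line, so one gradient per round cannot yield $O(\sqrt{VP})$. More generally, for long horizons we determine the minimax rate in every dimension, up to logarithmic factors. The main tool is a cutting-plane method that controls the total loss at its query points as well as their number.

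## 1 Introduction

In online convex optimization, a learner picks $x_t\in\mathcal X\subseteq\mathbb R^d$ and pays $f_t(x_t)$. Its dynamic regret against comparators $u_1,\dots,u_T\in\mathcal X$ is
$$\text{D-Regret}_T=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(u_t).$$
Three quantities describe the difficulty of an instance:
$$P_T=\sum_{t=2}^T\|u_t-u_{t-1}\|,\qquad V_T=\sum_{t=2}^T\sup_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2,\qquad F_T=\sum_{t=1}^Tf_t(u_t).$$
For smooth losses, the Sword++ algorithm of Zhao et al. (2024, Theorems 4 and 6) observes only $\nabla f_t(x_t)$ and guarantees
$$O\Big(\sqrt{(1+P_T+\min\{V_T,F_T\})(1+P_T)}\Big).\tag{1}$$
This bound is linear in $P_T$ however slowly the losses change. Their Theorem 8 shows that the extra $P_T$ cannot be dropped from the small-loss bound. Their Remark 7 conjectures that the gradient-variation bound is also optimal under one-gradient feedback.

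**Our results.** Define
$$\mathcal R_d(V,P)=\sqrt{VP}+V^{2/7}P^{5/7}+\min\big\{d^{3/2}\sqrt{VP},\;V^{1/5}P^{4/5}\big\}.$$
Our algorithm, Scout, has expected regret $\widetilde O(\mathcal R_d(1+V_T,1+P_T))$ against every comparator sequence (Theorem 1). It also keeps the small-loss bound (Theorem 2). For long horizons, every randomized learner can be forced to pay $\Omega(\mathcal R_d)$ (Theorem 3).

Since $\mathcal R_d(V,P)\le3(\sqrt{VP}+P)$, the guarantee is never worse than (1) by more than logarithmic factors. It is polynomially better when $P/V$ grows polynomially in $T$. The conjecture therefore fails for randomized learners facing an oblivious adversary. In every fixed dimension, the correct replacement for the additive $P$ is $V^{2/7}P^{5/7}$.

**Technical contributions.** Cutting planes solve a proximal problem with about $d$ queries. Here every query is also a decision, and its loss counts. Three ingredients address this.

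- We show that $\widetilde O(\kappa^{1/3}+d)$ noisy queries halve the residual of a problem with condition number $\kappa$, while their average excess loss stays at the scale set by the initial residual.
- We estimate the cost of exploration from gradients alone, and take longer proximal steps only after earning enough to pay for them. This removes all tuning to $V_T$ and $P_T$.
- We prove a lower bound in which the learner must locate a hidden wall. Advancing slowly costs time, and advancing quickly costs overshoot.

**Organization.** Section 2 discusses related work. Section 3 gives the setup and the proximal solver. Section 4 presents the main theorem, and Section 5 its implications and the lower bound. Proofs are in Section 6, and Section 7 concludes.

## 2 Related Work

### 2.1 Static Regret

Srebro et al. (2010) proved small-loss bounds for smooth losses, and Chiang et al. (2012) introduced gradient-variation bounds. With a fixed comparator, the additive price of smoothness is a constant, so the question studied here does not arise.

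### 2.2 Dynamic Regret

Zinkevich (2003) introduced path-length bounds, and Zhang et al. (2018) obtained the minimax rate $\sqrt{T(1+P_T)}$. The closest work to ours is Zhao et al. (2024). Its guarantee has since been extended to intervals (Xie et al., 2026) and unbounded domains (Y. Zhao et al., 2026), and rederived by a simpler method (Yu and Zhao, 2026). These bounds all keep a term linear in $P_T$. Madden et al. (2020) and Kamijima et al. (2026) study acceleration for time-varying objectives, measured by tracking error.

### 2.3 More Discussions

Our solver builds on the center-of-gravity method (Levin, 1965; Newman, 1965), the serious and null steps of bundle methods (Kiwiel, 1990), and the coupling used in accelerated methods (Auslender and Teboulle, 2006). Bubeck and Lee (2016) also combine cutting planes with first-order steps. Recursive regularization for small gradients comes from Allen-Zhu (2018).

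The outer update follows inexact proximal extragradient methods (Solodov and Svaiter, 1999). Adding the iterates of several learners follows Cutkosky (2019), and staking past winnings is the idea of coin betting (Orabona and Pál, 2016).

Our dimension-dependent lower bound uses a locally smoothed maximum, as do Guzmán and Nemirovski (2015). The one-dimensional argument resembles search with asymmetric overshoot costs (Kleinberg and Leighton, 2003).

## 3 Problem Setup and Algorithmic Framework

### 3.1 Problem Setup

The losses and comparators are fixed in advance. The learner may randomize and observes only $\nabla f_t(x_t)$. The domain is compact and convex. By passing to its affine hull, we may assume it has nonempty interior.

We write $\mathcal N(z)$ for the normal cone of $\mathcal X$ at $z$, $\mathbb B(z,r)$ for a Euclidean ball, and $\Pi$ for projection. The notation $\widetilde O$ hides powers of $\log T$ but no dependence on $d$. Put
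$$J=\lceil4\log_2(2T)\rceil,\qquad n_d(h)=\max\big\{1,\;h^{1/3},\;\min\{d,\sqrt h\}\big\}.$$
The function $n_d$ is nondecreasing, and $n_d(ch)\le\sqrt c\,n_d(h)$ for $c\ge1$.

### 3.2 Cutting Planes with Cheap Queries

A *$\Delta$-oracle* returns the gradient at the queried point with an arbitrary error of norm at most $\Delta$. The procedures below do not know $\Delta$.

**Procedure Search.** The inputs are an oracle for a convex $\kappa$-smooth function $F$ with $\kappa\ge4$, a convex body $K$ with $z_0\in K\subseteq\mathbb B(z_0,1)$, and an integer $b\ge1$. Set
$$n=\lceil n_d(\kappa)\rceil,\qquad\omega=1+\ln(b+\kappa),\qquad I=\lceil(2b+3\omega)n\rceil.$$
Let $\pi$ be the measure with density $\exp(-d\|w-z_0\|^2/2)$. Start with $z=z_0$ and $Q=K$.

A *trial* at a queried point $x$ with answer $q$ minimizes $\langle q,w-z\rangle+\kappa\|w-x\|^2$ over $w\in K$. It succeeds if the minimum is at most $-1/n$, and then $z$ moves to the minimizer. One iteration has two steps.

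1. Query $z$ and receive $q$. Intersect $Q$ with $\{w:\langle q,w-z\rangle\le0\}$. Run the trial at $z$. If it succeeds, end the iteration.
2. Let $c$ be the $\pi$-centroid of $Q$. Query $x=z+(c-z)/n$ and receive $q'$. Intersect $Q$ with $\{w:\langle q',w-x\rangle\le-42\}$. Run the trial at $x$.

Let $Q_1$ be the set after the very first cut. Return $z$ as soon as a cut leaves $\pi(Q)\le e^{-d\omega}\pi(Q_1)$, or $2bn$ moves have occurred, or $I$ iterations are complete.

**Lemma 1.** *Run Search with a $\Delta$-oracle.*

*(a) At all times $F(z)\le F(z_0)+4b\Delta^2$. The sum of $(F(x)-F(z_0))_+$ over all queries is $O(I(\omega+b\Delta^2))$.*

*(b) If $\Delta\le1/8$ and $F(z_0)\le\min_KF+b$, the output satisfies $F(z)\le\min_KF+50$.*

Now let $f$ be convex and $1$-smooth, let $y\in\mathbb R^d$, and let $0<h\le2^J$. Define the proximal objective and its residual by
$$F(x)=f(x)+\frac{\|x-y\|^2}{2h},\qquad\rho(z)=\operatorname{dist}\big(0,\nabla F(z)+\mathcal N(z)\big).$$
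The *measured residual* uses the oracle's answer in place of $\nabla f(z)$. It is within $\Delta$ of $\rho(z)$.

**Procedure Halve$(h,y,z)$.** Query $z$ and measure its residual $\hat\rho$. If $\hat\rho=0$, return $z$. Otherwise put $b=2\cdot10^6J^2$, $\kappa=2b(h+2)$, $\lambda_j=2^j/h$, $z_0=z$ and $F_0=F$. For $j=0,\dots,J$:

1. If $j\ge1$, set $F_j=F_{j-1}+\frac{\lambda_j}2\|\cdot-z_j\|^2$.
2. Obtain $z_{j+1}$ by running Search for $F_j$ from $z_j$ on $\mathcal X\cap\mathbb B(z_j,R_j)$. Measure lengths in units of $R_j=2\hat\rho/\lambda_j$ and values in units of $\epsilon_j=2\hat\rho^2/(b\lambda_j)$.

Then query $z_{J+1}$, obtain an estimate $q$ of $\nabla F_J(z_{J+1})$, and query $z'=\Pi_{\mathcal X}[z_{J+1}-q/(3\lambda_J)]$. Return whichever of $z,z'$ has the smaller measured residual.

Halve makes $O(J^4n_d(h))$ queries. Pad it with queries at $z$ so that it makes exactly $m(h)=\lceil C_0J^4n_d(h)\rceil$, for a large absolute constant $C_0$.

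**Lemma 2.** *With a $\Delta$-oracle, the output $z^+$ of Halve satisfies $\rho(z^+)\le\rho(z)/2+9b\Delta$. Moreover,*
$$\sum_{\text{queries }x}(F(x)-F(z))_+=O\big(J^4m(h)\,h\,(\rho(z)^2+\Delta^2)\big).$$

### 3.3 Assumptions

We use the assumptions of Zhao et al. (2024), with losses defined on all of $\mathbb R^d$.

**Assumption 1.** $\|\nabla f_t(x)\|\le G$ on $\mathcal X$.

**Assumption 2.** $0\in\mathcal X$, and $\mathcal X$ has diameter at most $D$.

**Assumption 3.** Each $f_t$ is convex and $L$-smooth on $\mathbb R^d$.

**Assumption 4** (Theorem 2 only). Each $f_t$ is nonnegative on $\mathbb R^d$.

As in (1), we treat $G,D,L$ as known constants. Rescaling space and losses, we take $G=D=L=1$.

## 4 Gradient-Variation Dynamic Regret

### 4.1 A Gentle Start

The following calculation is motivation only. Suppose a proximal step of size $h$ takes $N$ rounds. Following the comparator then costs about $NP/h$, while the drift of the losses during the steps costs about $hN^2V$. Lemma 2 permits $N\approx n_d(h)$. In fixed dimension this gives $Ph^{-2/3}+Vh^{5/3}$, whose minimum has order $V^{2/7}P^{5/7}$. It remains to choose $h$ without knowing $P$ or observing $V$.

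### 4.2 One-Gradient Feedback: Scout

Put $\ell=J+2$, $N=N(h)=\ell\,m(h)$ and $\Lambda=C_1J^9$, for a sufficiently large absolute constant $C_1$.

**Blocks.** A block lasts $N$ rounds and executes Halve$(h,y,z)$. To answer a query $x$, play the $\ell$ points
$$x^j=z+(1-2^{-j})(x-z)\quad(0\le j\le J),\qquad x^{J+1}=x,$$
in uniformly random order. Let $q^j$ be the gradient observed at $x^j$. Give $q^{J+1}$ to Halve, and record the charge
$$\ell\sum_{j=1}^{J+1}\langle q^j,x^j-x^{j-1}\rangle_+.$$
Let $H$ be the sum of the block's charges.

At the end of the block, choose one of its queries uniformly. Let $\tau$ be the round in which that query played $x^0=z$. Let $g$ be the point of $\nabla f_\tau(z)+\mathcal N(z)$ nearest to $(y-z)/h$, and set
$$W=N\langle g,z-y\rangle+H.$$

**Phases.** A phase uses a fixed $h$ and $\sigma=h/\Lambda$. It starts with $z_1=0$, $v_1^0=\dots=v_1^J=0$ and balance $S=0$.

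Block $k$ uses $z_k$ and $y_k=\sum_{j=0}^Jv_k^j$. It produces $g_k$ and $W_k$, and the output of Halve becomes $z_{k+1}$. Then update
$$v_{k+1}^j=\Pi_{\mathbb B(0,2^{-j})}[v_k^j-\sigma g_k],\qquad S\leftarrow S-W_k-N\langle g_k,y_k-v_k^0\rangle-\frac{N\sigma}2\|g_k\|^2.$$

**Schedule.** Start with $\widehat V=h=1$, and write $B=\Lambda hN^2\widehat V$. After each block:

- If $S\ge16B$, double $h$ and start a new phase.
- If $S<-B$, double $\widehat V$, set $h=1/\widehat V$, and start a new phase.

A completed block has $h^{1/3}\le N\le T$. Hence $h\le2T^3\le2^J$ throughout, as Halve requires.

**Theorem 1.** *Under Assumptions 1–3, Scout satisfies, for every comparator sequence,*
$$\mathbb E[\text{D-Regret}_T]\le\widetilde O\big(\mathcal R_d(1+V_T,\,1+P_T)\big).$$

**Remark 1.** Sword++ is deterministic and computationally light. Scout is randomized and uses exact centroids, and we have not optimized its logarithmic factors. The improvement concerns the regret attainable from one gradient per round. We make no claim about running time.

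## 5 Implication, Significance, and Lower Bound

### 5.1 Implication to Small-Loss Dynamic Regret

The same algorithm keeps the other half of (1).

**Theorem 2.** *Under Assumptions 1–4, Scout satisfies, for every comparator sequence,*
$$\mathbb E[\text{D-Regret}_T]\le\widetilde O\Big(\min\Big\{\mathcal R_d(1+V_T,1+P_T),\;\sqrt{(1+P_T+F_T)(1+P_T)}\Big\}\Big).$$

### 5.2 Significance of the Dimension

If $V\ge P$, the rate is $\sqrt{VP}$. If $V<P$, the gradient-variation bound in (1) has order $P$, whereas ours has three regimes.

| Dimension | Order of $\mathcal R_d(V,P)$ |
|---|---|
| $d\le(P/V)^{1/7}$ | $V^{2/7}P^{5/7}$ |
| $(P/V)^{1/7}\le d\le(P/V)^{1/5}$ | $d^{3/2}\sqrt{VP}$ |
| $d\ge(P/V)^{1/5}$ | $V^{1/5}P^{4/5}$ |

For example, take $V_T=O(1)$, $P_T=\Theta(\sqrt T)$ and $d\le T^{1/14}$. The guarantee improves from $O(T^{1/2})$ to $\widetilde O(T^{5/14})$. The next theorem shows that this exponent is optimal.

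### 5.3 A Lower Bound

**Theorem 3.** *Let $d\ge1$, $V\ge1$, $P\ge2$ and $T\ge500\max\{V,P^2/V\}$. There is a domain in $\mathbb R^d$ on which the following holds. For every randomized one-gradient learner, there are losses and comparators satisfying Assumptions 1–3, with $V_T\le V$ and $P_T\le P$, such that*
$$\mathbb E[\text{D-Regret}_T]\ge c\,\mathcal R_d(V,P).$$
*Here $c>0$ is absolute. This remains true if the learner knows $V,P$ and also observes $f_t(x_t)$.*

## 6 Proofs

### 6.1 Proof of Lemma 1

We have $2\le n\le\kappa\le n^3$, and each query lies within $2/n\le1$ of the current $z$.

**Moves.** If a trial at $x$ moves $z$ to $w$, convexity and smoothness give
$$\begin{aligned}F(w)-F(z)&\le\langle\nabla F(x),w-z\rangle+\tfrac\kappa2\|w-x\|^2\\&\le-\tfrac1n+\tfrac{2\Delta}n+\Delta\|w-x\|-\tfrac\kappa2\|w-x\|^2\le\frac{-1+2\Delta+\Delta^2/2}{n}.\end{aligned}$$
This is always at most $2\Delta^2/n$, which proves the first claim of (a). It is at most $-1/(2n)$ when $\Delta\le1/8$.

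**Expensive queries give deep cuts.** Suppose step 2 is reached. Testing $z+(w-z)/n^2$ in the failed first trial gives
$$\langle q,w-z\rangle\ge-n-4\kappa/n^2\ge-5n\qquad(w\in K).\tag{2}$$
Also $\langle q,c-z\rangle\le0$ by the first cut. Thus $-5\le\langle q,x-z\rangle\le0$. Put
$$s=\langle q',x-z\rangle,\qquad\alpha=\langle\nabla F(x)-\nabla F(z),x-z\rangle\in[0,4\kappa/n^2].$$
Then
$$s-2\Delta\le\alpha\le s+5+2\Delta,\qquad F(x)-F(z)\le\alpha+\Delta.\tag{3}$$

Suppose the second cut does not stop the procedure. Let $w'$ be the point of the new $Q$ nearest to $c$, and let $\theta=\|c-w'\|\le2$. By (2) and co-coercivity (Lemma 4),
$$(n-1)s=\langle q',c-x\rangle\le\langle q',c-w'\rangle\le5n+\|q'-q\|\theta\le5n+4\Delta+\sqrt{\kappa\alpha}\,\theta.$$
Hence $s\le10+4\Delta+\alpha/2+2\kappa\theta^2/n^2$. With (3), this gives
$$\alpha\le30+12\Delta+4\kappa\theta^2/n^2.\tag{4}$$

By Lemma 3, the cut lowers $\ln\pi(Q)$ by at least $d\theta^2/2$. The stopping rule therefore gives $\sum\theta^2\le2\omega$ over these cuts. For a cut that stops the procedure, use $\alpha\le4\kappa/n^2$. Summing (3) and (4), and using $\kappa/n^2\le n\le I$ and the first claim, proves (a).

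**Two failed trials make progress.** Let $\Delta\le1/8$, and suppose both trials of an iteration fail. We claim that $\theta^2\ge n/\kappa$.

If $s\ge40$, this follows from (3) and (4). If $s<40$, the second cut gives $\langle q',w'-z\rangle\le-2$. Testing $z+(w'-z)/n$ in the second trial then gives $-2/n+\kappa\theta^2/n^2>-1/n$, as claimed.

By Lemma 3, $\ln\pi(Q)$ drops by at least $\frac13\max\{1,dn/\kappa\}$. This is at least $d/(3n)$, because $n\ge d$ or $n^2\ge\kappa$.

**Accuracy.** Let $p$ minimize $F$ on $K$, and suppose the output has value above $F(p)+50$. Since $F(z)$ never increases, every earlier $z$ does too. By (2), every second query has $F(x)\ge F(z)-6>F(p)+44$. Convexity and $2\Delta\le1/4$ now show that every cut retains
$$E=\{w\in K:F(w)\le F(p)+1\}.$$
In particular, $\pi(Q_1)>0$.

On $Q_1$, smoothness gives $F\le F(z_0)+\Delta+\kappa/2\le F(p)+b+\kappa$. So $E$ contains $p+(Q_1-p)/(b+\kappa)$. The density of $\pi$ on $K$ lies in $[e^{-d/2},1]$, and hence at all times
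$$\pi(Q)\ge e^{-d/2}(b+\kappa)^{-d}\pi(Q_1)>e^{-d\omega}\pi(Q_1).\tag{5}$$

There are fewer than $2bn$ moves, since each gains at least $1/(2n)$. The procedure therefore completes $I$ iterations, and more than $3\omega n$ of them have two failed trials. These lower $\ln\pi(Q)$ by more than $d\omega$, contradicting (5). ∎

### 6.2 Proof of Lemma 2

Write $\rho=\rho(z)$. Strong convexity gives
$$F(x)-F(z)\ge-\rho\|x-z\|+\frac{\|x-z\|^2}{2h}\ge-\frac{h\rho^2}2\qquad(x\in\mathcal X).\tag{6}$$
The case $\hat\rho=0$ is immediate. Otherwise, $F_j$ is $\lambda_j$-strongly convex, with smoothness at most $1+2\lambda_j\le(h+2)\lambda_j$. In the units of stage $j$, it is $\kappa$-smooth and the oracle error is $b\Delta/\hat\rho$.

**Cost.** Lemma 1(a) gives $F_j(z_{j+1})\le F_j(z_j)+8b^2\Delta^2/\lambda_j$. Since $F_j(z_j)=F_{j-1}(z_j)$, every stage starts and ends at a value at most $F(z)+16b^2h\Delta^2$.

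Again by Lemma 1(a), the positive excesses of the queries in stage $j$ over $F_j(z_j)$ sum to $O(I(\omega\hat\rho^2+b^2\Delta^2)/\lambda_j)$.

As $\lambda_J\ge1$, the function $F_J$ is $3\lambda_J$-smooth. A final projected step of length $r$ therefore raises it by at most $\Delta r-3\lambda_Jr^2/2\le\Delta^2/(6\lambda_J)$. The cost bound follows from $F\le F_j$ and $\hat\rho\le\rho+\Delta$.

**Residual.** If $\hat\rho<8b\Delta$, the returned point has residual at most $\hat\rho+\Delta\le9b\Delta$. Assume now that $\hat\rho\ge8b\Delta$, and put $\gamma=\hat\rho/(100J)\ge\Delta$. Let $p_j$ minimize $F_j$ on $\mathcal X$.

If stage $j$ starts with gap at most $2\hat\rho^2/\lambda_j=b\epsilon_j$, then $\|z_j-p_j\|\le R_j$. Lemma 1(b) gives
$$F_j(z_{j+1})-F_j(p_j)\le50\epsilon_j=\gamma^2/(2\lambda_j).$$
The next stage then starts with gap at most $\gamma^2/\lambda_{j+1}$. Stage $0$ meets the condition by (6), so every stage does. Strong convexity yields
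$$\|z_{j+1}-p_j\|\le\gamma/\lambda_j,\qquad\|z_{j+1}-z_j\|\le3\gamma/\lambda_j\qquad(j\ge1).$$

The exact projected gradient step is nonexpansive and fixes $p_J$. Hence $\|z'-z_{J+1}\|\le3\gamma/\lambda_J$, and $\|z'-z_j\|\le9\gamma/\lambda_j$ for $1\le j\le J$. The vector $\nu=3\lambda_J(z_{J+1}-z')-q$ lies in $\mathcal N(z')$, and
$$\|\nabla F_J(z')+\nu\|\le6\lambda_J\|z'-z_{J+1}\|+\Delta\le19\gamma.$$
Removing the $J$ added regularizers gives $\rho(z')\le(19+9J)\gamma\le0.28\hat\rho$. The final selection loses at most $2\Delta$. ∎

### 6.3 Proof of Theorem 1

Write $V=1+V_T$ and $P=1+P_T$.

**Reduction to a pathwise bound.** Condition on the history before a query, and let $\bar f$ be the average loss over its $\ell$ rounds. The random order gives $\mathbb Eq^j=\nabla\bar f(x^j)$. Summing over those rounds,
$$\mathbb E\sum_t[f_t(x_t)-f_t(z)]=\sum_{j=0}^{J+1}[\bar f(x^j)-\bar f(z)]\le\ell\sum_{j=1}^{J+1}\langle\nabla\bar f(x^j),x^j-x^{j-1}\rangle_+.$$
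By Jensen's inequality, this is at most the expected charge.

The round $\tau$ is uniform in its block. So the conditional expected regret of a complete block is at most the conditional expectation of its *score*
$$r=N\langle\nabla f_\tau(z),z-u_\tau\rangle+H.$$
Since $H\le N$ and $g-\nabla f_\tau(z)\in\mathcal N(z)$,
$$r\le2N,\qquad r\le N\langle g,y-u_\tau\rangle+W.\tag{7}$$
Give an unfinished final block the score $N$. Whether a block finishes is determined at its start, so expected regret is at most expected total score. We now bound the total score for every realization.

**One block.** Let $f$ be the block's first loss, with the corresponding $F$ and $\rho=\rho(z)$. Let $\Delta$ be the sum of $\sup_x\|\nabla f_t(x)-\nabla f_{t-1}(x)\|$ over the next $N$ rounds, truncated at $T$. All observations in the block form a $\Delta$-oracle for $f$, and
$$\|g+(z-y)/h\|\le\rho+\Delta.\tag{8}$$

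Fix a query $x$ and put $\xi=\|x-z\|$. For $1\le j\le J$ we have $x^j-x^{j-1}=x-x^j$. By convexity and (6),
$$\langle\nabla F(x^j),x^j-x^{j-1}\rangle\le F(x)-F(x^j)\le F(x)-F(z)+h\rho^2/2.$$
The corresponding term for $j=J+1$ exceeds that for $j=J$ by at most $(1+1/h)4^{-J}\xi^2\le2\xi^2/h$. Also, (8) and (6) give
$$\|q^j-\nabla F(x^j)\|\le\|g\|+\rho+2\Delta+\xi/h,\qquad\xi^2/h\le4(F(x)-F(z))_++4h\rho^2.$$
The increments $x^j-x^{j-1}$ have total length $\xi$. Using $\xi\|g\|\le h\|g\|^2/4+\xi^2/h$, the charge is at most
$$\tfrac14\ell h\|g\|^2+O(\ell^2)\big[(F(x)-F(z))_++h\rho^2+h\Delta^2\big].$$
Moreover, (8) gives $\langle g,z-y\rangle\le-\frac34h\|g\|^2+h(\rho+\Delta)^2$. Summing the charges with Lemma 2,
$$W\le-\tfrac12Nh\|g\|^2+O(J^5Nh)(\rho^2+\Delta^2).\tag{9}$$

**One phase.** Consider any initial sequence of complete blocks in a phase, and put $\mathcal E=\sum_k\|g_k\|^2$. We have $\rho_1\le1$ and $\sum_k\Delta_k^2\le NV_T$. Lemma 2 and the changes of loss and center give
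$$\rho_{k+1}\le\rho_k/2+(9b+1)\Delta_k+\ell\|g_k\|/\Lambda.$$
By Minkowski's inequality, $\sum_k\rho_k^2=O(J^4NV+J^2\mathcal E/\Lambda^2)$. For $C_1$ large enough, (9) then yields
$$\sum_kW_k\le A-\tfrac14Nh\,\mathcal E,\qquad A:=\Lambda hN^2V.\tag{10}$$

Put $U=-\sum_k\langle g_k,u_{\tau_k}\rangle$. The sampled comparators have path length at most $P_T$. Applying Lemma 5 against $0$ and against $2^{-j}u_{\tau_k}$ gives
$$\sum_k\langle g_k,v_k^j\rangle\le\frac\sigma2\mathcal E-\Big(2^{-j}U-\frac{2\cdot4^{-j}P}\sigma\Big)_+.\tag{11}$$
Insert (10) and (11) in the definition of $S$. As $(J+1)\sigma\le h/2$, every $1\le j\le J$ satisfies
$$S\ge-A+N\Big(2^{-j}U-\frac{2\cdot4^{-j}P}\sigma\Big)_+.\tag{12}$$
By (7), the total score of these blocks is at most
$$-S+N\Big(\sum_k\langle g_k,v_k^0\rangle+U-\frac\sigma2\mathcal E\Big).$$
So (11) with $j=0$ gives
$$\sum_kr_k\le-S+\min\{NU,\;2\Lambda NP/h\}.\tag{13}$$

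**All phases.** By (12), the event $S<-B$ requires $\widehat V<V$. Thus $\widehat V\le2V\le8T$ and $B\le2A$ throughout, and there are $O(J^2)$ phases. Since $h\ge1/\widehat V$, we also have $3N\le B$. Finally, $N(h)\le N(2h)\le2N(h)$.

Fix a power of two $h_*\le\sqrt T$, and put
$$N_*=N(h_*),\qquad Z=\Lambda\big(h_*N_*^2V+N_*P/h_*\big).$$
To *trim* a phase, remove its last complete block and its unfinished block, if they exist. This removes score at most $3N\le B$, and the remaining balance lies in $[-B,16B)$. There are three kinds of phase.

- **$h\le h_*$.** Trim the phase and use (12) with $2^{-j}=h/(2h_*)$. This is allowed because $h\ge1/(8T)$. By (13), the phase's score is at most
$$2B+\frac{2h_*}h(16B+A)+\frac{\Lambda NP}{h_*}=O(Z).$$
- **$h>h_*$, ending with $S\ge16B$.** By (13), its score is at most $2Z-16B$.
- **Any other phase with $h>h_*$.** Trimming and (13) bound its score by $2Z+2B$.

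It remains to pay the term $2B$ in the third case. If the phase is the first with its value of $\widehat V$, then $h\widehat V=1$ and $h\le1$, so $B=\widetilde O(1)$. Otherwise its predecessor used $h/2$ and ended by reaching its upper threshold $16B'$, and $2B\le16B'$. If $h/2>h_*$, the predecessor's negative term cancels this amount. If $h/2=h_*$, the amount is $O(Z)$. The total score is therefore $\widetilde O(1+Z)$.

**Choice of $h_*$.** Let
$$\nu=\max\big\{1,\;(P/V)^{1/7},\;\min\{d,(P/V)^{1/5}\}\big\}.$$
Let $h_*$ be the largest power of two not exceeding $\sqrt{P/(\nu V)}$, which is at most $\sqrt T$. Then $h_*\le\nu^3$, and either $d\le\nu$ or $h_*\le\nu^2$. Hence $n_d(h_*)\le\nu$, and
$$Z=\widetilde O\big(\nu^{3/2}\sqrt{VP}\big)=\widetilde O\big(\mathcal R_d(V,P)\big).\qquad∎$$

### 6.4 Proof of Theorem 2

The pathwise argument uses oracle errors only at played points. Repeat it with reference loss $f\equiv0$ in every block, taking $\Delta$ to be the largest gradient norm observed in the block. Then (10) holds with $V=1+\mathcal G$, where $\mathcal G=\sum_t\|\nabla f_t(x_t)\|^2$. The total score is consequently $\widetilde O(\sqrt{(1+\mathcal G)P}+P)$.

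Let $R$ be the expected regret, which we may assume is positive. Lemma 4 gives $\mathbb E\mathcal G\le2(F_T+R)$. By Jensen's inequality,
$$R\le\widetilde O\big(\sqrt{(1+F_T+R)P}+P\big).$$
Solving for $R$ and combining with Theorem 1 proves the claim. ∎

### 6.5 Proof of Theorem 3

We construct random instances that always respect the budgets. It suffices to bound the expected regret of deterministic learners.

If $V\ge P$, use $\mathcal X=[-\frac12,\frac12]$ and $\lfloor P\rfloor$ segments of $\lfloor V/\lfloor P\rfloor\rfloor$ rounds, followed by zero losses. In the segments, the losses are linear with independent uniform slopes $\pm\frac12$. Against the best endpoint in each segment, Khintchine's inequality gives regret $\Omega(\sqrt{VP})$. This is the order of $\mathcal R_d$ here. Assume from now on that $V<P$.

**Episodes.** We use $\lfloor P/2\rfloor$ independent episodes. Each loss is a linear tilt with coefficient $a_t$ plus a hidden convex function. An episode consists of:

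1. a *setup* of $M$ rounds with $a_t=\delta$, during which the hidden function is installed;
2. a *descent* of $2n$ rounds, taking $a_t$ to $-\delta$ in equal steps;
3. a *hold* of $n$ rounds with $a_t=-\delta$;
4. the descent and the setup in reverse.

After the last episode, the loss stays fixed. The comparator minimizes each loss, so every round has nonnegative regret. In both constructions it travels at most $2$ per episode. We condition on earlier episodes and count regret only up to the end of the hold.

**The term $V^{2/7}P^{5/7}$.** Take $\mathcal X=[0,1]$, $n=\lceil(P/V)^{1/7}\rceil$, $M=n^7$ and $\delta=10^{-4}n^{-3}$. Draw $\theta$ uniformly from $[\frac12,1]$. Let $\tilde w_t$ rise from $\frac12$ to $1$ in equal steps during the setup, and set
$$f_t(x)=a_tx+\tfrac12\big(x-\min\{\theta,\tilde w_t\}\big)_+^2.$$
An episode has variation at most $4\delta^2/n+1/(2M)\le n^{-7}$. The total length is at most $448P^2/V$.

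Let $\tilde x_t$ be the learner's trajectory for $\theta=1$, and put $p_t=\min\{\tilde x_t,\tilde w_t\}$. For any $\theta$, the feedback is unchanged while $p_t\le\theta$. The learner therefore follows $\tilde x_t$ up to and including the first round with $p_t>\theta$. There are three cases.

- **No $p_t$ exceeds $3/4$.** For $\theta\ge7/8$, each hold round costs at least $\delta/8$.
- **More than $4n$ rounds have $p_t>1/2$, up to and including the first with $p_t>3/4$.** At least $n$ of them lie in the setup. For $\theta\ge3/4$, each costs at least $\delta/2$.
- **At most $4n$ such rounds occur.** The successive records of $p_t$ divide $[\frac12,\frac34]$ into at most $4n$ intervals, of lengths $l_i$. The first round with $p_t>\theta$ costs at least $\frac12(p_t-\theta)^2-\delta$. Its expected cost is at least
$$\frac13\sum_il_i^3-\delta\ge\frac1{3072n^2}-\delta.$$

Each episode thus costs $\Omega(n^{-2})$ in expectation. The total is $\Omega(V^{2/7}P^{5/7})$.

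**The dimension-dependent term.** Put $m=\min\{d-1,\lfloor(P/V)^{1/5}\rfloor\}$. If $m<10^4$, the previous bound already has order $\mathcal R_d$. Otherwise take $n=\lfloor m/10^4\rfloor$, $M=mn$, $\delta=\frac19\sqrt{nV/P}$, and
$$\mathcal X=\Big\{\Big(\frac s2,\frac w{4\sqrt m}\Big):0\le s\le1,\ w\in\mathbb R^m,\ \|w\|_\infty\le s\Big\}.$$
Draw independent uniform signs $\xi_i$ and independent unit exponentials $E_i$. Define
$$v_i=\frac{s+\xi_iw_i}2-\frac18-E_i,\qquad\Phi=\max_{p\ge0,\ \sum_ip_i\le1}\Big\{\langle p,v\rangle-\frac{\|p\|^2}{2m}\Big\}.$$
Use $f_t=a_ts+\lambda_t\delta\Phi$, where $\lambda_t$ rises from $0$ to $1$ in equal steps during the setup. The comparator is $0$ when $a_t\ge0$, and $(s,w)=(1,-\xi)$ otherwise.

The map $x\mapsto v$ is $3\sqrt m$-Lipschitz. So $\Phi$ is convex, $3\sqrt m$-Lipschitz and $9m^2$-smooth. Since $\delta\le1/(9m^2)$, the assumptions hold. An episode has variation at most $34\delta^2/n\le V/P$ and length at most $7m^2\le7P/V$.

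The maximizer has the form $p_i=m(v_i-\tau)_+$ with $\tau\ge\max\{0,\max_kv_k-1/m\}$. Hence only indices with $v_i>\max_kv_k-1/m$ affect the value or the gradient. Call a round *informative* if $s>1/8$. In all other rounds, $\Phi$ and its gradient vanish at the played point.

Maintain a set of exposed indices. In an informative round, let $v^*$ be the largest unexposed $v_i$, and expose $(\xi_i,E_i)$ for every unexposed $i$ with $v_i>v^*-1/m$. The exposed data determine the learner's feedback.

Condition on all signs and on the history of exposures. The unexposed $E_i$ are independent and constrained only by lower bounds, so they are shifted unit exponentials. This remains true of the others after conditioning on the identity and value of the largest unexposed $v_i$. Each of them is therefore exposed with probability at most $1/m$, and a round exposes at most two indices in expectation. With probability at least $1/2$, the first $4n$ informative rounds expose at most $16n$ indices.

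Call a point *good* if $s\ge3/4$ and $\max_iv_i\le1/8$. Fix a set $\mathcal S$ of $16n$ indices, and run the learner with $p$ restricted to $\mathcal S$ in the definition of $\Phi$. Its points are independent of the variables outside $\mathcal S$. Each outside index prevents a given point from being good if $\xi_iw_i\ge0$ and $E_i<1/8$. These events are conditionally independent and each has probability at least $1/20$.

The restricted run agrees with the true run as long as $\mathcal S$ contains the exposed indices. So the probability that the first $4n$ informative rounds expose at most $16n$ indices and include a good point is at most
$$\binom m{16n}\,4n\,(19/20)^{m-16n}\le4n\,e^{0.012m-0.05m}\le\frac14.$$
With probability at least $1/4$, therefore, none of the first $4n$ informative points is good.

On this event, either the setup has at least $n$ informative rounds or no point of the hold is good. An informative setup round costs at least $\delta/8$. A hold point that is not good costs $\delta(1-s+\Phi)\ge\delta/16$. Each episode thus costs $\Omega(n\delta)$ in expectation, for a total of $\Omega(m^{3/2}\sqrt{VP})$.

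Choosing the stronger of the two constructions proves the theorem. ∎

## 7 Conclusion

The additive path length in the one-gradient bound of Zhao et al. (2024) can be reduced but not removed. In fixed dimension its correct replacement is $V^{2/7}P^{5/7}$, and the dimension starts to matter only at $d\approx(P/V)^{1/7}$. One algorithm attains the resulting rate, up to logarithmic factors, without knowing $V$ or $P$. We have not determined whether deterministic learners can attain the exponent $2/7$, or the finite-dimensional rate for horizons shorter than $P^2/V$.

## Appendix A: Technical Lemmas

**Lemma 3.** *Let $\mu$ be the probability measure on a convex body with density proportional to $\exp(-d\|w-z_0\|^2/2)$. A closed convex set at distance $\theta>0$ from its mean has measure at most $\min\{1-1/e,\;e^{-d\theta^2/2}\}$.*

*Proof.* The set lies in a halfspace at distance $\theta$ from the mean. Under a log-concave law, every halfspace containing the mean has measure at least $1/e$ (Lovász and Vempala, 2007). This gives the first bound. By Brascamp and Lieb (1976), a unit linear functional has variance at most $1/d$ under $\mu$ and under every exponential tilt of $\mu$. Its centered log-moment generating function is thus at most $\lambda^2/(2d)$. Chernoff's inequality gives the second bound. ∎

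**Lemma 4** (Nesterov, 2004, Theorem 2.1.5 and its direct consequences). *If $F$ is convex and $\beta$-smooth on $\mathbb R^d$, then*
$$\|\nabla F(x)-\nabla F(z)\|^2\le\beta\langle\nabla F(x)-\nabla F(z),x-z\rangle,$$
*and $x\mapsto x-\nabla F(x)/\beta$ is nonexpansive. If also $F\ge0$, then $\|\nabla F\|^2\le2\beta F$.*

**Lemma 5** (after Zinkevich, 2003). *Let $v_1=0$ and $v_{k+1}=\Pi_{\mathbb B(0,r)}[v_k-\sigma g_k]$. If $\|u_k\|\le1$ and $(u_k)$ has path length $p$, then*
$$\sum_k\langle g_k,v_k-ru_k\rangle\le\frac{r^2(\|u_1\|^2+4p)}{2\sigma}+\frac\sigma2\sum_k\|g_k\|^2.$$

*Proof.* Projection gives
$$2\sigma\langle g_k,v_k-ru_k\rangle\le\|v_k-ru_k\|^2-\|v_{k+1}-ru_k\|^2+\sigma^2\|g_k\|^2.$$
Sum over $k$. Replacing $u_{k-1}$ by $u_k$ changes the squared distance by at most $4r^2\|u_k-u_{k-1}\|$. ∎
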